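# A Short Proof of Polynomial Time Inference for Context-free Transformations with a Flat Base Case and a Unique 2-mmg

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arimura, Ishizaka and Shinohara showed that the least Herbrand models of the two-clause Prolog programs in the class $\mathrm{CFTFB}_{uniq}$, together with the unions of two tree pattern languages, are consistently and conservatively identifiable in the limit from positive data with polynomial update time. Here the predicate has fixed arity and the finite alphabet has at least three symbols. We give a short, elementary proof of their theorem. It works with the first three atoms generated by a program, and needs neither most specific versions of programs nor finite elasticity. Beyond the basics of logic programs, the only result taken from the literature is the construction of least generalizations.

## 1 Introduction

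A machine reads the true ground atoms of an unknown Prolog program one at a time, and must eventually settle on a program with the same least Herbrand model. We study this problem for the class $\mathcal{CFTM}$ of models of $\mathrm{CFTFB}_{uniq}$ programs and the class $\mathcal{TPL}^2$ of unions of at most two tree pattern languages. Our aim is a simpler proof of the main result of Arimura, Ishizaka and Shinohara [AIS92].

**Theorem.** Fix a predicate symbol $p$ of arity $m\ge 0$ and a finite alphabet $\Sigma$ with $\sharp\Sigma>2$. Then $\mathcal{CFTM}\cup\mathcal{TPL}^2$ is identified in the limit from positive data by a consistent and conservative machine whose conjectures all belong to the class and whose update time is polynomial in the total size of the examples read.

The criterion is Angluin's [Ang79]. For the related class of primitive Prologs, [IAS92] gives a conservative algorithm that needs the base clause as a hint, and a non-conservative one that does not. We know of no proof of the theorem above other than the one in [AIS92].

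We keep the plan of the machine in [AIS92]. It first finds a minimal pair of atoms covering the sample, called a 2-mmg, and then tries to turn one of the atoms into a recursive clause. For instance, from the pair

$$\{app([\,],y,y),\ app([u|x],y,[u|z])\}$$

it obtains the append program by marking the leaves $x,y,z$ of the second atom as the arguments of the recursive call.

The saving is in the analysis.

- The proof in [AIS92] passes to most specific versions of programs [MNL88], constructs a map back from them, and lists the 2-mmg's of a model through generalizations of infinite sequences. We use only the first three atoms $J_0,J_1,J_2$ of the program. They suffice because a tree has at most one subtree of any given size exceeding half its own (Lemma 3).
- Convergence is obtained in [AIS92] from the finite elasticity of linear Prolog with boundedly many clauses [Shi90, Wri89]. We observe that only finitely many conjectures can arise on a given presentation.
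- Compactness and the 2-mmg algorithm are imported in [AIS92] from [ASO91]. The cases needed take a paragraph or two each, and we prove them.

Two combinatorial steps are not proved in detail in [AIS92], namely its Lemma 10 and Claim 1 of its Lemma 15. Their counterparts here, Lemmas 3 and 5, are proved in full.

Several ingredients are not new. The sequence $J_n$, the test for uniqueness in Lemma 4 and, in essence, the statements of Lemmas 3 and 5 come from [AIS92]. Lemmas 1, 2 and 6 are two-pattern versions of results and methods of Arimura, Shinohara and Otsuki [ASO91, ASO94]. Proving convergence from the finiteness of the set of generalizations of an example goes back to Angluin [Ang79] and, for unions of two string patterns, to Shinohara [Shi83].

## 2 Preliminaries

### 2.1 Tree patterns and their unions

Throughout, $\Sigma$ is a fixed finite ranked alphabet with $\sharp\Sigma>2$. We assume that it contains a constant, since otherwise there is at most one ground atom and nothing to prove. Every symbol of $\Sigma$ is then the root of a ground term.

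An *atom* is an expression $A=p(t_1,\dots,t_m)$. We write $A/k$ for $t_k$, $|A|$ for the number of symbol occurrences in $A$, and $L(A)$ for the set of ground instances of $A$. If $A$ is an instance of $A'$, we write $A\le A'$ and say that $A'$ *generalizes* $A$. Equality up to renaming of variables is written $\equiv$. Since $A\le A'$ implies $|A'|\le|A|$, an atom has finitely many generalizations up to renaming.

Any two atoms have a least common generalization, computable in polynomial time [Plo70, Rey70]. It is given by the rule

$$lca(f(u_1,\dots,u_r),f(v_1,\dots,v_r))=f(lca(u_1,v_1),\dots,lca(u_r,v_r))$$

for $f\in\Sigma\cup\{p\}$, while in all other cases $lca(u,v)$ is a new variable indexed by $(u,v)$. Iteration gives the least generalization $lca(X)$ of any nonempty set $X$ of atoms. For finite $X$ this takes polynomial time. For infinite $X$ the iteration stabilizes, by the finiteness just noted.

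A *pair* is a set $U$ of one or two atoms, and $L(U)$ is the union of their languages. These unions form the class $\mathcal{TPL}^2$.

**Definition 1** An atom or pair $U$ *covers* a set $X$ of ground atoms if $X\subseteq L(U)$. A covering pair is *irredundant* if no proper subset of it covers $X$. It is a *2-mmg* of $X$ if no pair $V$ satisfies $X\subseteq L(V)\subsetneq L(U)$.

**Lemma 1** If $U$ is a pair and $L(A)\subseteq L(U)$, then some member of $U$ generalizes $A$.

*Proof.* Suppose $A\not\le Q$. Then either a function symbol $u$ of $Q$ faces a different symbol $v$ of $A$, or two occurrences of a variable of $Q$ face different subterms of $A$, which carry different symbols $u,v$ at some common position. Given a ground substitution $\theta$, colour each function symbol by itself and each variable $x$ of $A$ by the root of $x\theta$. If $u$ and $v$ receive different colours, then $A\theta\notin L(Q)$.

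If no member of $U$ generalizes $A$, we get at most two such requirements. We can meet them by colouring the variables one at a time, since at most two colours are ever forbidden and $\sharp\Sigma>2$. Hence $L(A)\not\subseteq L(U)$. □

**Lemma 2** Let $\{Q_0,Q_1\}$ be an irredundant cover of $X$ with two members. Put
$$R_0=lca(X\setminus L(Q_1)),\qquad R_1=lca(X\setminus L(R_0)).$$
Then $R_0\le Q_0$, $R_1\le Q_1$, and $\{R_0,R_1\}$ is an irredundant 2-mmg of $X$.

*Proof.* The set $X\setminus L(Q_1)$ is nonempty and covered by $Q_0$, so $R_0\le Q_0$. The set $X\setminus L(R_0)$ is then nonempty and covered by $Q_1$, so $R_1\le Q_1$. Thus $\{R_0,R_1\}$ covers $X$, and neither member does so alone.

Let $V$ be a pair with $X\subseteq L(V)\subseteq L(\{R_0,R_1\})$. By Lemma 1 and irredundancy, $V=\{V_0,V_1\}$ with $V_0\le R_0$ and $V_1\le R_1\le Q_1$. So $V_0$ covers $X\setminus L(Q_1)$ and $V_1$ covers $X\setminus L(R_0)$. This gives $R_0\le V_0$ and $R_1\le V_1$. □

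### 2.2 Logic programs

An atom $F$ is *flat* if each of its arguments is a constant or a variable. A generalization of a flat atom is flat. For flat $F$, we have $A\le F$ exactly when

- (F1) $A/k=F/k$ whenever $F/k$ is a constant, and
- (F2) $A/k=A/l$ whenever $F/k$ and $F/l$ are the same variable.

**Definition 2** ([AIS92]) A *CFTFB*, or context-free term transformation with a flat base case, is a program $P$ of the form
$$p(s_1,\dots,s_m).\qquad\qquad p(t_1,\dots,t_m)\ {:}{-}\ p(x_1,\dots,x_m).$$
Here $B=p(s_1,\dots,s_m)$ is flat, the $x_k$ are distinct variables, and each $x_k$ occurs in the head of its clause exactly once, inside $t_k$. The program is a $\mathrm{CFTFB}_{uniq}$ if its least Herbrand model $M(P)$ has at most one 2-mmg. The models of these programs form the class $\mathcal{CFTM}$.

Dropping a clause leaves the model $L(B)\in\mathcal{TPL}^2$ or the empty model, which has no examples, so we need not consider shorter programs. One may count 2-mmg's by their languages or up to renaming. Lemma 4 shows that $\mathcal{CFTM}\cup\mathcal{TPL}^2$ is the same either way.

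We regard $t_k$ as a context $C_k$ with a *hole* in place of $x_k$, and write $\alpha_k$ for the position of the hole. The context is *empty* if $t_k=x_k$. The remaining variables of $C=(C_1,\dots,C_m)$ are its *parameters*. We write $P=(B,C)$.

For an atom $A$, let $C[A]=p(C_1[A/1],\dots,C_m[A/m])$, where $C$ and $A$ are first renamed apart. Clearly $A\le A'$ implies $C[A]\le C[A']$. One application of the recursive clause to $L(A)$ yields exactly $L(C[A])$. Therefore

$$M(P)=\bigcup_{n\ge0}L(J_n),\qquad\text{where } J_0=B,\quad J_{n+1}=C[J_n].$$

### 2.3 Inference from positive data

A *positive presentation* of a nonempty language $L$ is a sequence $w_1,w_2,\dots$ whose set of terms is $L$. After reading the sample $S_n=\{w_1,\dots,w_n\}$, an inference machine outputs a conjecture, which must describe a language of the class being inferred. The machine *identifies* the class in the limit if, on every positive presentation of every $L$ in the class, its conjecture is eventually constant and describes $L$.

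The machine is *consistent* if the language of its $n$-th conjecture always contains $S_n$. It is *conservative* if it keeps a conjecture as long as that language contains the sample. It has *polynomial update time* if the $n$-th conjecture is computed in time polynomial in $|w_1|+\dots+|w_n|$.

## 3 Least Herbrand models and their first three atoms

Let $P=(B,C)$ be a CFTFB. We begin with the reason why three atoms are enough.

**Lemma 3** A flat atom that generalizes $J_2$ generalizes every $J_n$.

*Proof.* We show that (F1) and (F2) pass from $J_2$ to $J_n$. If $J_2/k$ is a constant, then $C_k$ is empty and $J_n/k$ is that constant for all $n$.

Suppose $J_2/k=J_2/l=t$. Let $c$ be the size of $C_k$, not counting the hole. Then $|t|=2c+1$, so $C_l$ also has size $c$. The subtrees of $t$ at $\alpha_k$ and $\alpha_l$ both have size $c+1>|t|/2$. They overlap, so one contains the other, and their equal sizes force $\alpha_k=\alpha_l$. Reading the contexts and base terms off $t$, we get $C_k=C_l$ and $s_k=s_l$. Hence $J_n/k=J_n/l$ for all $n$. □

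Call $P$ *trivial* if $J_1\le J_0$. In that case $J_{n+1}\le J_n$ for all $n$, so $M(P)=L(B)\in\mathcal{TPL}^2$. If $P$ is nontrivial, some context is nonempty and $|J_0|<|J_1|<|J_2|<\cdots$. Put

$$G=lca(J_0,J_1),\qquad H=C[G].$$

The atom $G$ is flat because it generalizes $B$. When the rule for $lca$ is applied to $C[J_0]$ and $C[J_1]$, it copies $C$ up to renaming and then computes $G$ in the holes. Thus

$$H\equiv lca(J_1,J_2).$$

**Definition 3** The program $P$ is *admissible* if it is nontrivial and $J_2\le G$. We then call $h(P)=\{B,H\}$ its *pair of heads*.

**Lemma 4** Let $P$ be nontrivial.

(a) If $P$ is admissible, then $h(P)$ covers $M(P)$. Every pair $U$ covering $M(P)$ satisfies $L(h(P))\subseteq L(U)$, with equality only if $U\equiv h(P)$.

(b) Otherwise $M(P)$ has two 2-mmg's with different languages.

In particular, a nontrivial CFTFB is a $\mathrm{CFTFB}_{uniq}$ if and only if it is admissible.

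*Proof.* (a) By Lemma 3, $J_n\le G$ for all $n$. So $J_{n+1}\le C[G]=H$, and $h(P)$ covers $M(P)$.

Let $U$ cover $M(P)$. By Lemma 1, each $J_n$ is an instance of a member of $U$. Let $F\in U$ generalize $J_0=B$, so that $F$ is flat. If $J_1\le F$, then $J_2\le G\le F$. If $J_2\le F$, then $J_1\le F$ by Lemma 3. Hence $J_1$ and $J_2$ are both instances of $F$, or both instances of the other member. So some member generalizes $H$, and $L(h(P))\subseteq L(U)$.

The atoms $B$ and $H$ are incomparable: $B\not\le H$ by size, and $H\not\le B$ because $J_1\not\le J_0$. If $L(U)=L(h(P))$, then each member of $U$ is an instance of $B$ or $H$ by Lemma 1. The member generalizing $B$ is therefore a renaming of $B$, and likewise for $H$.

(b) Let $T=p(x_1,\dots,x_m)$ be the most general atom. Both
$$\{J_0,\ C[T]\}\qquad\text{and}\qquad\{G,\ C[C[T]]\}$$
cover $M(P)$. We have $J_1\not\le J_0$, and $J_0\not\le C[T]$ by size. So no member of the first cover generalizes both $J_0$ and $J_1$. We also have $J_2\not\le G$, and $J_0,J_1\not\le C[C[T]]$ by size. So no member of the second cover generalizes $J_2$ together with $J_0$ or $J_1$.

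By Lemma 1 both covers are irredundant, and Lemma 2 specializes each of them to a 2-mmg. Suppose these two 2-mmg's have the same language, and let $U$ be one of them. By Lemma 1, each member of $U$ is an instance of a member of the first cover and of a member of the second. It therefore generalizes at most one of $J_0,J_1,J_2$. This is impossible, since the two members of $U$ must account for all three. □

It remains to compare programs that have the same heads.

**Lemma 5** If $P$ and $P'$ are admissible, $h(P)\equiv h(P')$ and $M(P)\subseteq M(P')$, then $P$ and $P'$ are equal up to renaming.

*Proof.* We use primes for the objects belonging to $P'$. The base atom is the smaller of the two heads, so after renaming we have $B=B'$ and $H=C[G]=C'[G']$. The hole positions $\alpha_k$ and $\alpha'_k$ are leaves of $H/k$. Call $k$ *moved* if $\alpha_k\ne\alpha'_k$. If no index is moved, then $C=C'$ and we are done. So suppose that $i$ is moved.

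For moved $k$, the term $H/k$ has two leaves and is thus compound. Since $P'$ is admissible, $H\le G'$, so $G'/k$ is a variable $y_k$. It stands at $\alpha'_k\neq\alpha_k$ and is therefore a parameter of $C$. Let $f$ be the root of $H/i$.

Since $J_1\not\le B$, one of (F1) and (F2) fails. That is, we can fix indices such that

1. $s_k$ is a constant and $J_1/k\ne s_k$, or
2. $s_k=s_l$ is a variable $z$ and $J_1/k\ne J_1/l$.

Choose a ground term $e$ whose root is neither $f$ nor $s_k$. Rename $J_1$ apart from $C$, and let $A$ be $C[J_1]$ with $e$ substituted for $y_i$. Then $L(A)\subseteq M(P)\subseteq M(P')$. Let $D$ be the atom whose $j$-th argument is the subterm of $A/j$ at $\alpha'_j$. Explicitly,

$$D/j=\begin{cases}J_1/j&\text{if $j$ is not moved,}\\ y_j&\text{if $j$ is moved and } y_j\ne y_i,\\ e&\text{if $j$ is moved and } y_j=y_i.\end{cases}$$

For $n\ge2$, the term $J'_n/i$ has the symbol $f$ at $\alpha'_i$, whereas $A/i$ has the term $e$ there. So $L(A)\subseteq L(J'_0)\cup L(J'_1)$. By Lemma 1, $A\le B$ or $A\le C'[B]$, and the latter implies $D\le B$. We show that neither $A$ nor $D$ is an instance of $B$.

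In case 1, $C_k$ is nonempty, so $A/k\ne s_k$. Also $D/k\ne s_k$ in each of the three cases displayed. Both atoms violate (F1).

In case 2, $z$ occurs in $A/k$ only at $\alpha_k\alpha_k$, and in $A/l$ only at $\alpha_l\alpha_l$. So $A/k=A/l$ would give $\alpha_k=\alpha_l$, and then $J_1/k=J_1/l$. Hence $A/k\ne A/l$. We also have $D/k\ne D/l$:

- If neither index is moved, this is the assumption of case 2.
- If exactly one is moved, exactly one of the two terms contains $z$.
- If both are moved, then $y_k\ne y_l$ because $J_1\le H\le G'$, and at most one of them is replaced by $e$.

Both atoms violate (F2). So no index is moved. □

## 4 Inferring the Heads

**Lemma 6** An irredundant 2-mmg of a nonempty finite set $S$ of ground atoms can be computed in polynomial time.

*Proof.* Let $Q=lca(S)$. An *elementary instance* of $Q$ is obtained by identifying two of its variables, or by substituting $f(z_1,\dots,z_r)$ for one variable, where $f\in\Sigma$ has arity $r\ge0$ and the $z_j$ are distinct new variables. There are $O(|Q|^2)$ elementary instances. Each is a proper instance of $lca(S)$, so none covers $S$ alone. If some two of them cover $S$, apply Lemma 2 to them and return the result.

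Otherwise return $\{Q\}$. To see that this is a 2-mmg, suppose that a pair $V$ satisfies $S\subseteq L(V)\subsetneq L(Q)$. By Lemma 1, each member of $V$ is a proper instance $Q\theta$ of $Q$. The substitution $\theta$ identifies two variables of $Q$ or maps one to a non-variable, so $Q\theta$ is an instance of an elementary instance. Hence two elementary instances cover $S$, a contradiction. □

We write $U(S)$ for the pair so computed. By irredundancy, each of its members generalizes an element of $S$.

## 5 Finding a Minimal Hypothesis

The inference machine is shown in Figure 1. A pair $U$ is read as a program of unit clauses, so that $M(U)=L(U)$.

```
procedure MIN(S);
    U := U(S);
    for each way of writing U = {B, K} with B flat,
    and each choice of one leaf in every argument of K do
        let C be K with the chosen leaves replaced by holes;
        P := (B, C);
        if P is admissible and h(P) ≡ U and S ⊆ M(P) then return P;
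    return U.

machine INFER, on reading w_n;
    if n = 1 or w_n ∉ M(g) then g := MIN({w_1, ..., w_n});
    output g.
```

Figure 1: The inference machine

By Lemma 4, the languages of $\mathcal{CFTM}\cup\mathcal{TPL}^2$ are those of pairs and of admissible programs. Every conjecture is a pair or a $\mathrm{CFTFB}_{uniq}$.

**Lemma 7** For every nonempty finite set $S$ of ground atoms, the language of $\mathrm{MIN}(S)$ is minimal among the languages of $\mathcal{CFTM}\cup\mathcal{TPL}^2$ containing $S$.

*Proof.* Let $L$ be this language. The tests in MIN and Lemma 4(a) give $S\subseteq L\subseteq L(U)$. Suppose $S\subseteq L'\subseteq L$ with $L'$ in the class. If $L'\in\mathcal{TPL}^2$, then $L'=L(U)$ because $U$ is a 2-mmg, and so $L'=L$.

Otherwise $L'=M(P')$ for an admissible $P'=(B',C')$. Lemma 4(a) gives $S\subseteq L(h(P'))\subseteq L(U)$. The second inclusion is an equality because $U$ is a 2-mmg, and so $U\equiv h(P')=\{B',C'[G']\}$. Since $G'$ is flat, the holes of $C'$ are leaves of $C'[G']$. Thus, up to renaming, $P'$ is a candidate in the loop and passes all three tests. MIN therefore returns an admissible $P$ with $h(P)\equiv h(P')$ and $M(P')\subseteq M(P)$. By Lemma 5, $L'=L$. □

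**Theorem 8** Let the arity $m\ge0$ and the finite alphabet $\Sigma$ with $\sharp\Sigma>2$ be fixed. Then INFER identifies $\mathcal{CFTM}\cup\mathcal{TPL}^2$ in the limit from positive data, consistently and conservatively, with conjectures in the class and with polynomial update time.

*Proof.* The machine is consistent and conservative by construction, and we have seen that its conjectures are in the class.

*Update time.* Let $N$ be the total size of the examples read. The members of $U(S)$ have size at most $N$, so MIN examines at most $2N^m$ programs, each of size $O(N)$. Admissibility and $h(P)\equiv U$ are checked by computing $J_1,J_2,G,H$ and matching. For admissible $P$ the sizes $|J_n|$ increase strictly and are $O((n+1)N)$. Hence $w\in M(P)$ if and only if $w\le J_n$ for some $n\le|w|$, which can be tested in polynomial time. Together with Lemma 6, this bounds the whole update.

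*Convergence.* Fix a positive presentation $w_1,w_2,\dots$ of a language $L$ in the class. Some member $Q$ of $U(S_n)$ generalizes $w_1$, so there are finitely many possibilities for $Q$ up to renaming. If there is a second member, then $Q$ does not cover $S_n$. The second member then generalizes the first term of the presentation outside $L(Q)$, which leaves finitely many possibilities for each $Q$. So only finitely many pairs $U(S_n)$ occur up to renaming, and the conjectures describe only finitely many languages.

A language is abandoned only when it misses an example, and by consistency it is never conjectured again. The conjecture is therefore eventually constant, say equal to $\mathrm{MIN}(S_n)$. Its language contains every example, and hence contains $L$. Since $S_n\subseteq L$, Lemma 7 shows that it equals $L$. □

## 6 Conclusion

We have reproved the theorem of [AIS92] under its original assumptions and with the same class of conjectures. The recursive clause is analysed through two facts about flat atoms. One that generalizes $J_2$ generalizes the whole model, and moving a hole within given heads always loses an atom of the model. The size of the alphabet is used only in Lemma 1 and in the choice of $e$ in Lemma 5. The fixed arity is needed only to make the number $2N^m$ of candidates polynomial. As in [AIS92], the time bound concerns each update, and no polynomial bound on the number of changes of conjecture is claimed.
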